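# Hardness of Minimizing Treatment Time Using Multileaf Collimators Without Interleaf Motion

Claude

*Autonomous unpublished manuscript*

**Abstract**

A multileaf collimator (MLC) delivers an $m\times n$ integer intensity matrix with largest entry $H$ as a positive combination of shape matrices. We use the model of Boland, Hamacher and Lenzen, in which interleaf motion is excluded between all adjacent leaf pairs, open or closed. They minimized beam-on time in polynomial time and left two treatment time problems, with constant and with variable set-up time, for further research. It is shown that for some constant $c>0$ both problems are NP-hard to approximate within a factor $(mnH)^c$, when the set-up constants are part of the input. The same holds for the number of shape matrices. The results apply to real and to integer coefficients, and to matrices with at most one non-zero entry in each row. If interleaf motion is permitted, the number of shape matrices is known to be approximable within $O(\log H)$. Finally, we determine the effect of allowing a relative dose error $\varepsilon$ in every entry. A linear program then yields a plan with at most $4/\varepsilon$ times as many shape matrices as the best exact plan. For fixed $\varepsilon\le 1/6$, no factor below $\lfloor 1/(2\varepsilon)\rfloor-1$ is attainable in polynomial time unless P = NP.

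## 1 Introduction

Radiation therapy aims to give a high dose to a tumor and a low dose to the organs around it. To this end the beam is divided into a grid of **bixels**, and an intensity is prescribed for each of them. A multileaf collimator produces these intensities by covering parts of the grid with metal leaves. In "step-and-shoot" delivery the leaves are set, the beam is switched on for a while, and the leaves are set again. The patient has to lie still throughout, so the time of interest is the beam-on time together with the time for all set-ups.

On many collimators a leaf may not pass the opposite leaf of a neighboring row. [Boland et al., 2002] showed that beam-on time can be minimized in polynomial time under this restriction. They also formulated the treatment time problems with constant and with variable set-up time as the next goals. Constant set-up times were soon shown to make the problem NP-hard. This leaves the question of how close to the shortest treatment an efficient algorithm can be guaranteed to come.

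We prove two results about the model of Boland et al.

1. For exact delivery, it is NP-hard to come within a fixed power of the input size, even if the intensities are written in unary. This applies to both treatment time objectives, with the set-up constant chosen equal to the largest intensity, and to the number of shape matrices (Theorem 6.2).

2. Suppose each bixel may deviate from its prescription by a fixed small fraction $\varepsilon$, and the number of shape matrices is compared with that of the best exact plan. Then the best factor attainable in polynomial time is $\Theta(1/\varepsilon)$, unless P = NP (Theorems 7.1 and 7.2).

The difficulty in the first result is that the restriction only links neighboring rows, and its effect on beam-on time is captured by a network flow. We exploit the fact that a shape matrix with a large coefficient cannot open a bixel of small intensity. Shape matrices with small coefficients can therefore move through the field while those with large coefficients are held in place. The former can then be made to check linear inequalities on the positions of the latter.

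Section 2 defines the problems and reviews earlier work. Sections 3 and 4 develop the mechanism just described. Section 5 supplies a hard system of inequalities, and Section 6 derives the main theorem. Dose tolerances are treated in Section 7.

## 2 Treatment Time of Multileaf Collimators

Let $\mathcal I=(I_{ij})$ be a non-negative integer $m\times n$ matrix with largest entry $H\ge1$. The boundaries of the columns are called **positions** and are numbered $0,\dots,n$, so that column $j$ lies between positions $j-1$ and $j$. A **leaf configuration** $S$ assigns positions $l_i$ and $r_i$ to the left and right leaf of each row $i$, such that

$$l_i\le r_{i'}\qquad\text{whenever } |i-i'|\le 1. \tag{1}$$

For $i'\ne i$ this is the exclusion of **interleaf motion**, also called the interleaf collision constraint. It is condition (14)–(15) of [Boland et al., 2002], whose right leaf index is our $r_i+1$. As in that paper, it also applies to **closed** rows, those with $l_i=r_i$.

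The **shape matrix** of $S$, again denoted by $S$, has entry 1 at $(i,j)$ if $l_i<j\le r_i$, and 0 otherwise. A **plan** is a sequence $(\alpha_1,S_1),\dots,(\alpha_K,S_K)$ of leaf configurations with real coefficients $\alpha_k>0$. It is a **decomposition** of $\mathcal I$ if $\sum_k\alpha_kS_k=\mathcal I$. It is **$\varepsilon$-accurate** if

$$(1-\varepsilon)\,\mathcal I\le\sum_k\alpha_kS_k\le(1+\varepsilon)\,\mathcal I$$

holds entrywise. Its **beam-on time** and its **leaf travel** are

$$B=\sum_{k=1}^K\alpha_k,\qquad D=\sum_{k=1}^{K-1}d(S_k,S_{k+1}),$$

where $d(S,S')=\max_i\max\{|l_i-l_i'|,|r_i-r_i'|\}$. For given constants $T_c$ and $\beta$, the two objectives proposed by Boland et al. are the **treatment time with constant set-up time**

$$B+(K-1)\,T_c \tag{2}$$

and the **treatment time with variable set-up time**

$$B+\beta D. \tag{3}$$

Beam-on time is by now well understood. Combinatorial algorithms respecting (1) were given by [Kamath et al., 2003], [Baatar et al., 2005] and [Kalinowski, 2005], and the minimum is attained with integer coefficients. Such a solution has at most $B$ terms. Since no useful coefficient exceeds $H$, it approximates the smallest $K$ within a factor $H$.

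Set-up times have been addressed by heuristics, such as those of [Xia and Verhey, 1998] and [Siochi, 1999], and by integer programming, as in [Wake et al., 2009]. [Baatar et al., 2005] proved that minimizing $K$ is strongly NP-hard, and [Bansal et al., 2006] proved that it is APX-hard. Both results hold for a single row, where interleaf motion plays no part. We know of no stronger published lower bound for the present model.

If interleaf motion is permitted, [Luan et al., 2007] approximate $K$ within $O(\log H)$ by splitting the entries into binary digits, and [Biedl et al., 2011] improve the constant. Theorem 6.2 shows that no guarantee of this kind extends to (1), unless P = NP.

## 3 A Token Formulation

All hard instances in this paper have a special form, for which decompositions can be read as movements on a line.

An **operation** $[j,a]$ consists of a column $j$ and a positive integer $a$. A **program** is a sequence $[j_1,a_1],\dots,[j_\tau,a_\tau]$ of operations. Its matrix has $2\tau+1$ rows. Row $2t$ contains $a_t$ in column $j_t$, and all other entries of the matrix are zero.

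An **execution** starts with finitely many **tokens** of positive weight, placed on arbitrary positions. To carry out $[j,a]$, one selects tokens of total weight exactly $a$ from positions $j-1$ and $j$, and puts each of them on either of these two positions. The other tokens do not move.

Consider a term of a decomposition of the matrix of a program. Each odd row $2t+1$ is closed, say at position $x_t$. For row $2t$ there are two cases.

- The row is closed. Then (1) says that it is closed at $x_{t-1}=x_t$.
- The row is open. Then its leaves are at $j_t-1$ and $j_t$, and (1) says that $x_{t-1},x_t\in\{j_t-1,j_t\}$.

Thus the term is the trajectory of a token whose weight is the coefficient, and the token is selected exactly when the row is open. Conversely, every trajectory defines a leaf configuration. In both cases $l_{2t}\in\{x_{t-1}-1,x_{t-1}\}$ and $r_{2t}\in\{x_{t-1},x_{t-1}+1\}$. This proves the first lemma.

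**Lemma 3.1** *Up to the order of their terms, the decompositions of the matrix of a program correspond to its executions, with one token of weight $\alpha_k$ for each term. If two tokens are never more than $\lambda$ positions apart, their configurations satisfy $d\le\lambda+1$. For $\varepsilon$-accurate plans the same correspondence holds, except that $[j,a]$ selects a weight between $(1-\varepsilon)a$ and $(1+\varepsilon)a$.*

**Example 3.2** *The matrix of the program $[1,3],[2,1],[3,3]$ has the non-zero rows $(3,0,0)$, $(0,1,0)$ and $(0,0,3)$. If interleaf motion were permitted, two terms with coefficients 3 and 1 would suffice. Under (1) three terms are needed. With only two tokens, one must have weight 1. The other must then serve the first and the last operation, but it is too heavy to cross column 2.*

We need a subprogram that rearranges tokens without knowing where they are. Let $Q$ be a positive integer, to be fixed in each application. For positions $x<y$ and a positive integer $u$, the subprogram $\mathrm{Shuffle}(u,x,y)$ runs through the columns $j=x+1,\dots,y$ and then through $j=y,\dots,x+1$. At each of these steps it contains $Q$ copies of $[j,u]$.

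A **parcel** is a set of tokens on a common position, which we move together.

**Lemma 3.3** *Suppose at most $Q$ disjoint parcels of weight $u$ lie in $[x,y]$, and each is given a destination in $[x,y]$. Suppose that one of them, the courier, has start and destination $x$. Then $\mathrm{Shuffle}(u,x,y)$ can be executed so that all parcels reach their destinations and no other token moves. In this execution, two parcels whose starts and whose destinations are at most $\lambda$ apart are never more than $\max\{\lambda,1\}$ apart.*

**Proof.** On the way out, at column $j$, move the parcels at $j-1$ to $j$, one per operation. On the way back, move those parcels at $j$ whose destination is less than $j$. The courier is always among the parcels moved, so unused operations can select it and leave it in place. Two parcels first approach each other, then travel at distance at most 1, and finally separate to the distance of their destinations. $\square$

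## 4 Enforcing Side Constraints

An operation sees only two adjacent positions. In this section we show that programs can nevertheless impose inequalities involving any set of locations.

A **schedule** has **sites** $1,\dots,w$ with $w\ge2$, a positive integer **mass** $\kappa$, and a list of instructions of two kinds:

- $\mathrm{Mix}(p)$, where $1\le p<w$;
- $\mathrm{Test}(U,b)$, where $U$ is a non-empty set of sites and $b\in\{1,\dots,\kappa\}$.

A **$\delta$-run** starts with finitely many tokens, of total weight at most $\kappa$, on arbitrary sites. At $\mathrm{Mix}(p)$ the tokens on sites $p$ and $p+1$ may be redistributed between these two sites. At $\mathrm{Test}(U,b)$ the weight on $U$ must be at least $b-\delta$. There are no other moves.

A **unit run** is a $0$-run with tokens $1,\dots,\kappa$ of weight 1. Its **length** is $\Delta=\sum_{i<\kappa}\Delta_i$, where $\Delta_i$ is the largest distance between the sites of tokens $i$ and $i+1$ during the run.

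Given a schedule and integers $G\ge 1$ and $h\ge2$, we construct a program. Unit runs will give short treatments, and executions with few tokens will give $\delta$-runs with few tokens. Put

$$Q=w\kappa h+1,\qquad M=Q(\kappa h+1).$$

**Layout.** The line consists of position 0 followed by $QG+1$ **stages**. A stage consists of a **depot** of two positions, followed by $Q$ **blocks** of $2w$ positions each. The leftmost position of a depot or block is its **base**. In a block with base $x_1$, site $p$ is represented by the two positions $x_p=x_1+2(p-1)$ and $x_p+1$. An operation on column $x_p+1$ therefore moves no token into or out of this site.

**The program of a block.** For $p<q$, let $\mathrm{Move}(p,q)$ be $\mathrm{Shuffle}(1,x_1,x_w)$ followed by $\mathrm{Shuffle}(h,x_p,x_q)$. The program of a block starts with $\mathrm{Move}(1,w)$. It then translates the instructions in order.

- $\mathrm{Mix}(p)$ becomes $\mathrm{Move}(p,p+1)$.
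- $\mathrm{Test}(U,b)$ becomes $\mathrm{Shuffle}(1,x_1,x_w)$, followed by one operation $[x_p+1,d_p]$ for each $p\in U$. Here the $d_p$ are any fixed integers with

$$d_p\ge\kappa h,\qquad \sum_{p\in U}d_p=Q-1+bh. \tag{4}$$

Such integers exist because $|U|\kappa h\le Q-1$. The program of the block ends with $\mathrm{Move}(1,w)$ and $\mathrm{Shuffle}(1,x_1,x_w)$.

**The program of a stage.** Let $y_0$ be the base of the depot, and let $y_1<\dots<y_Q$ be the bases of the blocks. There are five phases.

1. *Entry:* the operation $[y_0,M]$.
2. *Delivery:* for $j=y_0+1,\dots,y_Q$, the operation $[j,\ \kappa h\cdot|\{i\ge1:y_i\ge j\}|]$.
3. *Census:* the operation $[y_0+1,Q]$, and $[y_i+1,\kappa h]$ for $i=1,\dots,Q$.
4. *Visits:* for $i=1,\dots,Q$, first $Q$ copies of $[j,1]$ for each $j=y_{i-1}+1,\dots,y_i$, and then the program of block $i$.
5. *Departure:* for $j$ from $y_1+1$ to the last position of the stage, one operation on column $j$. Its amount is $\kappa h\cdot|\{i\ge1:y_i<j\}|$, increased by $Q$ if $j>y_Q$.

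The whole program treats the stages from left to right. The largest entry of its matrix is $H=M$.

**From a unit run to a decomposition.** Suppose the schedule has a unit run of length $\Delta$. We use $Q$ light tokens of weight 1 and $Q$ groups of $\kappa$ heavy tokens of weight $h$. They all start at position 0 and have total weight $M$.

In each stage all tokens enter together. The light tokens stay at $y_0$, and the delivery takes group $i$ to $y_i$. The census is carried out without moving anything. The light tokens then go from block to block.

Inside a block, one light token is reserved as the courier of $\mathrm{Shuffle}(1,x_1,x_w)$. By Lemma 3.3 this subprogram can place the other $Q-1$ light tokens freely in $[x_1,x_w]$. In $\mathrm{Move}(p,q)$ we place $h$ of them on $x_p$ and use them as the courier parcel of the second shuffle. Since $\kappa+1\le Q$, the heavy tokens on sites $p,\dots,q$ can then be rearranged freely. In this way the heavy tokens follow the unit run, resting on the positions $x_p$.

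At $\mathrm{Test}(U,b)$ we choose $b$ heavy tokens on $U$, say $b_p$ of them on site $p$. We place $d_p-b_ph\ge 0$ light tokens on $x_p$. By (4) this takes exactly $Q-1$ light tokens, and all operations $[x_p+1,d_p]$ can be carried out without moving anything. At the end of the block its tokens return to the base. The departure collects all tokens on the last position of the stage.

We order the tokens by listing first the light ones and then groups $1,\dots,Q$, each group in the order of the unit run. Lemma 3.1 bounds $d$ for consecutive tokens as follows.

- Two light tokens are always in the same block or at distance at most 1, so $d\le2w$.
- The last light token and the first heavy token always enter a stage together, so $d\le 2wQ+2$.
- Tokens $i$ and $i+1$ of a group are at most $\max\{2\Delta_i,1\}$ apart during $\mathrm{Move}(1,w)$, by Lemma 3.3. They are at most $2\Delta_i+2$ apart during $\mathrm{Move}(p,p+1)$, and at most $2\Delta_i$ apart at other times. So $d\le2\Delta_i+3$.
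- Tokens of consecutive groups either travel together or lie within two adjacent blocks, so $d\le4w$.

These bounds add up to at most $Q(2\Delta+3\kappa+8w)$.

**From a decomposition to a $\delta$-run.** Now take any execution with at most $QG$ tokens. One of the $QG+1$ stages contains no token at the start. No operation touches this stage before its entry. Hence it holds weight at most $M$ from its entry to the end of its departure.

The census operations act on disjoint pairs of positions, and their amounts sum to $M$. After the census, each block of this stage therefore holds weight exactly $\kappa h$. One of the $Q$ blocks holds at most $G$ tokens at this moment. Fix this block.

Between the census and the end of the program of the block, the only operations linking it to other positions are $Q$ copies of $[x_1,1]$. Call a token heavy if its weight exceeds 1, and light otherwise. An operation $[j,1]$ cannot select a heavy token. So during this period the block keeps the same heavy tokens, and its light tokens have total weight at most $G+Q$.

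In the translation of $\mathrm{Mix}(p)$, heavy tokens can change sites only between $p$ and $p+1$. In the translation of $\mathrm{Test}(U,b)$ they cannot change sites at all. The operations $[x_p+1,d_p]$ select disjoint sets of tokens. By (4), the heavy weight on $U$ is therefore at least

$$(Q-1+bh)-(G+Q)=bh-(G+1).$$

We keep only the heavy tokens of the block, divide their weights by $h$, and follow them from the end of the first $\mathrm{Move}(1,w)$. The result is a $\delta$-run with $\delta=(G+1)/h$. The next proposition collects both directions.

**Proposition 4.1** *From a schedule and integers $G\ge1$, $h\ge2$ one can construct an integer $Q$ and a matrix $\mathcal I$ with at most one non-zero entry per row, with the following properties.*

*(a) If the schedule has a unit run of length $\Delta$, then $\mathcal I$ has a decomposition with integer coefficients, $B=H$, $K=Q(\kappa+1)$ and $D\le Q(2\Delta+3\kappa+8w)$.*

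*(b) If $\mathcal I$ has a decomposition with $K\le QG$, then the schedule has a $\frac{G+1}{h}$-run with at most $G$ tokens.*

*The running time, and $m$, $n$ and $H$, are polynomial in $w$, $\kappa$, $G$, $h$ and the number of instructions.*

## 5 A Hitting Set Formulation of Subset Sum

In the NP-complete problem SUBSET SUM ([Karp, 1972]) we are given non-negative integers $a_1,\dots,a_\nu$ and a positive target $a_0$. The question is whether some of $a_1,\dots,a_\nu$ add up to $a_0$. Given also an integer $g\ge1$, we construct a hitting set problem. A yes-instance will have a hitting set of size $k$. For a no-instance, even an approximate fractional hitting set of total weight about $k$ will need more than $gk$ non-zero coordinates.

The construction uses familiar ingredients. Tables of local assignments tied together by linear conditions go back at least to [Arora et al., 1997], and fingerprints modulo primes are used as in [Karp and Rabin, 1987]. Recovering a solution from short lists of local assignments is the theme of [Barto and Kozik, 2022]. Polynomial gaps for related problems on codes and lattices have recently been obtained by algebraic means, see [arXiv:2612.12869]. Proposition 4.1 requires a non-negative real version that tolerates small errors, which we prove directly.

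By adding zeros we may assume $\nu=2^f\ge4$. Let $\ell$ be the number of binary digits of $a_0+a_1+\dots+a_\nu$. A non-zero integer of absolute value below $2^\ell$ has at most $\ell$ prime divisors. Put $\gamma=4g\nu$, and let $P$ be the set of the first $2\nu\gamma^2\ell$ primes. For $p,q\in P$, possibly equal, write

$$\langle u\rangle_{pq}=(u\bmod p,\ u\bmod q)\in\mathbb Z_p\times\mathbb Z_q.$$

**Tables.** Take a complete binary tree whose terminal nodes are $1,\dots,\nu$. For each inner node $t$ and each $(p,q)\in P^2$, the **table** $V(t,p,q)$ is a separate copy of $(\mathbb Z_p\times\mathbb Z_q)^2$. Its elements $(y',y'')$ are called labels. They stand for the residues of the sums chosen below the two children of $t$. Let $V$ be the union of the tables, let $N=|V|$, and let $k=(\nu-1)|P|^2$ be the number of tables.

A label is **admissible** if it satisfies the following conditions.

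- If the children of $t$ are terminal nodes $i'$ and $i''$, then $y'\in\{0,\langle a_{i'}\rangle_{pq}\}$ and $y''\in\{0,\langle a_{i''}\rangle_{pq}\}$.
- If $t$ is the root, then $y'+y''=\langle a_0\rangle_{pq}$.

**Links.** A link consists of two different tables $A,A'$ and surjections $\varphi:A\to Y$, $\varphi':A'\to Y$. We use the following links, each in both directions.

- (L1) If the left child $t'$ of $t$ is an inner node, $V(t,p,q)$ is linked to $V(t',p,q)$. The maps are $y'$ on the former table and $y'+y''$ on the latter. For the right child we use $y''$ in place of $y'$ on the former table.
- (L2) For $q\ne q'$, the tables $V(t,p,q)$ and $V(t,p,q')$ are linked by their projections onto $\mathbb Z_p^2$.
- (L3) For $p\ne p'$, the tables $V(t,p,q)$ and $V(t,p',q)$ are linked by their projections onto $\mathbb Z_q^2$.

The family $\mathcal U$ contains the set of admissible labels of each table. For every link and every $y\in Y$ it also contains

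$$\{v\in A:\varphi(v)\ne y\}\ \cup\ \{v\in A':\varphi'(v)=y\}. \tag{5}$$

All these sets are non-empty. Put

$$\delta_0=\frac1{4\nu^3N(k+1)},\qquad \eta=N(k+1)\delta_0=\frac1{4\nu^3}.$$

A solution of the SUBSET SUM instance determines one admissible label in each table. These $k$ labels agree across every link, so they meet every member of $\mathcal U$.

For the converse, write $z(U)=\sum_{v\in U}z_v$. Let $z\in\mathbb R_{\ge0}^V$ have at most $gk$ non-zero coordinates and satisfy

$$z(V)\le k+\delta_0,\qquad z(U)\ge1-\delta_0\quad\text{for all }U\in\mathcal U. \tag{6}$$

Each table has weight at least $1-\delta_0$, and hence each has weight at most $1+k\delta_0$. The inadmissible labels of a table thus weigh at most $(k+1)\delta_0\le\eta$. For the set (5), condition (6) gives $z(\varphi^{-1}(y))\le z(\varphi'^{-1}(y))+(k+1)\delta_0$. Since $|Y|\le N$, summation yields

$$z(\varphi^{-1}(Y'))\le z(\varphi'^{-1}(Y'))+\eta\qquad\text{for all }Y'\subseteq Y. \tag{7}$$

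**Lists.** We process all nodes, children before parents. Each node $t$ receives a list $X_t$ of at most $\gamma$ integers, each a subset sum of the numbers below $t$. For a terminal node $i$ we take $X_i=\{0,a_i\}$.

Initially all primes in $P$ are **live**. Once $X_t$ is chosen, we discard the primes that divide a non-zero difference of two of its members. At most $\gamma^2\ell/2$ primes are discarded at each of the $2\nu-1$ nodes, so more than half of $P$ is always live. Reduction modulo a live prime is injective on every list chosen so far.

Let $e_0=0$ and $e_s=6e_{s-1}+8\eta$. For each inner node $t$ of height $s$ we will ensure that, for all live $p$ and $q$,

$$z\big(\{(y',y'')\in V(t,p,q):\ y'+y''\notin\langle X_t\rangle_{pq}\}\big)\le e_s. \tag{8}$$

Let $t$ have children $t'$ and $t''$, and let $p,q$ be live. Each pair $(u',u'')\in X_{t'}\times X_{t''}$ has the label $(\langle u'\rangle_{pq},\langle u''\rangle_{pq})$ in $V(t,p,q)$. Call these labels **regular**. The other labels of the table weigh at most

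$$\omega=2(e_{s-1}+\eta).$$

For $s=1$ this holds because the regular labels are the admissible ones. For $s>1$ it follows from (8) for the children, and from (7) for the two links (L1).

There are more than $|P|^2/4$ live pairs, and $z$ has fewer than $g\nu|P|^2$ non-zero coordinates. So for some live pair $(p_0,q_0)$, the table $V(t,p_0,q_0)$ has at most $\gamma$ labels of positive weight. Let $W$ be the set of pairs in $X_{t'}\times X_{t''}$ whose label in this table has positive weight. By injectivity $|W|\le\gamma$. We set

$$X_t=\{u'+u'':(u',u'')\in W\}.$$

Let $F(p,q)$ be the weight of those labels of $V(t,p,q)$ which belong to no pair in $W$. Then $F(p_0,q_0)\le\omega$. We claim that for live $p,q,q'$,

$$F(p,q')\le F(p,q)+\eta+\omega. \tag{9}$$

Let $Y'\subseteq\mathbb Z_p^2$ be the complement of the set of residues of the pairs in $W$. Reduction modulo $p$ is injective on $X_{t'}\times X_{t''}$, so every regular label counted by $F(p,q')$ projects into $Y'$. On the other hand, every label of $V(t,p,q)$ that projects into $Y'$ is counted by $F(p,q)$. Thus (9) follows from (7) for (L2).

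The links (L3) give the same inequality for a change of the first prime. Going from $(p_0,q_0)$ through $(p_0,q)$ to $(p,q)$, we obtain $F(p,q)\le3\omega+2\eta=e_s$. This implies (8).

**The root.** From $e_s+2\eta\le6(e_{s-1}+2\eta)$ we get $e_f\le2\eta\,6^f\le2\eta\nu^3=1/2$. The admissible labels of a root table weigh at least $1-\delta_0>1/2$. By (8) with $q=p$, every prime $p$ that is live at the end divides $u-a_0$ for some $u$ in the list of the root.

If $a_0$ were not in this list, at most $\gamma\ell$ primes would have that property. But more than $\nu\gamma^2\ell$ primes are live. Hence $a_0$ is a subset sum, which completes the proof of the following statement.

**Proposition 5.1** *For a yes-instance, some $k$-element subset of $V$ meets every member of $\mathcal U$. For a no-instance, every $z\ge0$ satisfying (6) has more than $gk$ non-zero coordinates. The construction time, and the integers $N$, $|\mathcal U|$ and $1/\delta_0$, are polynomial in $g$ and the length of the instance.*

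## 6 Inapproximability of Treatment Time

To prove hardness for the number of terms it would suffice to test the sets in $\mathcal U$. Leaf travel needs one more step, because $k$ tokens spread over $N$ sites may cause as much travel as $N$ tokens. We therefore make every occupied site send many further tokens through a narrow one-way gate.

Identify $V$ with the sites $1,\dots,N$. Add a **source** $N+1$, a **gate** $N+2$ and a **sink** $N+3$. Put

$$w=N+3,\qquad \kappa=k(w+1),\qquad G=gkw,\qquad \delta=\frac{\delta_0}{N(G+3)}.$$

Let $\mathrm{Clear}$ denote the instruction $\mathrm{Test}(\{1,\dots,w\}\setminus\{N+2\},\kappa)$. The schedule starts with $\mathrm{Test}(\{N+1\},kw)$, the instructions $\mathrm{Test}(U,1)$ for $U\in\mathcal U$, and $\mathrm{Clear}$. It continues with $w$ rounds. Each round contains, for every $v\in V$, the step

$$\mathrm{Mix}(N+1),\quad \mathrm{Test}\big((V\setminus\{v\})\cup\{N+2\},\,k\big),\quad \mathrm{Mix}(N+2),\quad \mathrm{Clear}. \tag{10}$$

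For a yes-instance, put one unit token on each site of the hitting set and $kw$ unit tokens on the source. In a step whose $v$ belongs to the hitting set, move one token from the source through the gate to the sink. In the other steps move nothing. This is a unit run. Number the tokens on $V$ from left to right, followed by the others. The latter stay on three adjacent sites, so $\Delta\le w+2kw\le3kw$.

Conversely, suppose there is a $\delta$-run with at most $G$ tokens. Let $z_v$ be the weight on site $v\in V$, which never changes. The opening tests give

$$z(V)\le k+\delta,\qquad z(U)\ge1-\delta\quad\text{for all }U\in\mathcal U.$$

At the second instruction of (10), the gate therefore holds weight at least $z_v-2\delta$. If $z_v>(G+2)\delta$, it holds a token of weight greater than $\delta$.

Such a token cannot be on the gate at any $\mathrm{Clear}$, so it is on the sink at the end of the step. Moreover, if it is on the sink at the beginning of a step, it is still there at the second instruction of that step, and again at the end. Hence it is never on the gate at the second instruction of a later step.

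Each $v$ with $z_v>(G+2)\delta$ thus accounts for $w$ tokens, and all these tokens are different. So there are at most $G/w=gk$ such sites. Setting all other coordinates of $z$ to zero decreases each $z(U)$ by at most $N(G+2)\delta$. The resulting vector satisfies (6). By Proposition 5.1 we have a yes-instance.

Now apply Proposition 4.1 with the integer $h=(G+1)/\delta$, and put $K_0=20Qkw$. Since $\kappa\le2kw$, a yes-instance gives $K\le K_0$ and

$$D\le Q(6kw+6kw+8w)\le K_0.$$

For a no-instance every decomposition has more than $QG=gK_0/20$ terms. This remains true after terms with equal leaf configurations have been merged. Carrying out the construction with $20g$ in place of $g$ gives the following gap.

**Theorem 6.1** *Given an instance of SUBSET SUM and an integer $g\ge1$, one can construct an integer $K_0\ge1$ and a matrix $\mathcal I$ with at most one non-zero entry per row, with the following properties.*

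*(a) For a yes-instance, $\mathcal I$ has a decomposition with integer coefficients, $B=H$, $K\le K_0$ and $D\le K_0$.*

*(b) For a no-instance, every decomposition of $\mathcal I$ with real coefficients uses more than $gK_0$ different leaf configurations.*

*The running time, and $m$, $n$ and $H$, are polynomial in $g$ and the length of the instance.*

Take $T_c=\beta=H$. Every decomposition has $B\ge H$, so the one in (a) has minimal beam-on time. Its values of (2) and (3) are at most $2HK_0$. In case (b), both objectives exceed $gHK_0$, because different configurations have $d\ge1$.

Let $\sigma\ge2$ be the length of the SUBSET SUM instance and choose $g=2\sigma$. Then the gap exceeds $\sigma$, while $mnH\le\sigma^C$ for an absolute constant $C$. With $c=1/C$ we arrive at the main result.

**Theorem 6.2** *There is a constant $c>0$ such that, when interleaf motion is excluded, it is NP-hard to approximate the minimum of each of the following within a factor $(mnH)^c$:*

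1. *the treatment time (2) with constant set-up time, already for $T_c=H$;*
2. *the treatment time (3) with variable set-up time, already for $\beta=H$;*
3. *the number $K$ of shape matrices in a decomposition;*
4. *the number $K$ among decompositions of minimal beam-on time.*

*This holds both for real and for integer coefficients, even if the matrix is given in unary and has at most one non-zero entry per row.*

The hardness comes from the exclusion of interleaf motion. Without it, the binary digits of the entries decompose each of our matrices into at most $1+\log_2H$ shape matrices.

Every positive entry of our matrices has zeros above and below it. The tongue-and-groove constraint of [Kalinowski, 2008] is then satisfied automatically, so the theorem remains true if this constraint is imposed as well.

## 7 Decomposition with a Dose Tolerance

We now allow $\varepsilon$-accurate plans, for a rational $0<\varepsilon<1$, and compare them with exact decompositions.

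For the algorithm we describe plans by cumulative leaf positions, as in the sweep technique of [Bortfeld et al., 1994] and the formulations of [Baatar et al., 2005] and [Kalinowski, 2005]. We use a separate set of variables for each order of magnitude of the coefficients. Each part is then rounded to terms of equal weight, an idea also used for splittable flows by [Baier et al., 2005].

Let $\bar B$ be a budget for the beam-on time. For $s=0,\dots,\lfloor\log_2H\rfloor$, introduce variables $B^s$, $L^s_{ij}$ and $R^s_{ij}$, where $1\le i\le m$ and $0\le j\le n$. Consider the linear program

$$
\begin{aligned}
\min\quad&\textstyle\sum_s 2^{-s-1}B^s\\
\text{subject to}\quad
&0\le L^s_{i0}\le\dots\le L^s_{in}=B^s,\\
&0\le R^s_{i0}\le\dots\le R^s_{in}=B^s,\\
&R^s_{i'j}\le L^s_{ij}&&\text{if }|i-i'|\le1,\\
&\textstyle\sum_s(L^s_{i,j-1}-R^s_{i,j-1})=I_{ij}&&\text{for }j\ge1,\\
&L^s_{i,j-1}=R^s_{i,j-1}&&\text{if }j\ge1\text{ and }I_{ij}<2^s,\\
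&\textstyle\sum_sB^s\le\bar B.
\end{aligned}\tag{11}
$$

Suppose $\mathcal I$ has a decomposition with $K$ terms and $B\le\bar B$. Delete the terms whose shape matrix is zero, and assign each remaining term to the class $s=\max\{0,\lfloor\log_2\alpha_k\rfloor\}$. A term of class $s$ has $\alpha_k<2^{s+1}$, and it opens only bixels with $I_{ij}\ge2^s$. For $s=0$ the latter holds because $\mathcal I$ is integer.

Let $B^s$ be the total weight of class $s$. Let $L^s_{ij}$ and $R^s_{ij}$ be the total weights of its terms with $l_i\le j$ and with $r_i\le j$, respectively. This is a feasible solution of (11) with value at most $K$.

Now take an optimal solution of (11) and put $u_s=\varepsilon2^{s-1}$. For each $s$ and each positive multiple $\theta\le B^s$ of $u_s$, form a term with coefficient $u_s$ and leaf positions

$$l_i=\min\{j:L^s_{ij}\ge\theta\},\qquad r_i=\min\{j:R^s_{ij}\ge\theta\}.$$

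The third constraint of (11) implies (1). The plan has beam-on time at most $\bar B$, and its number of terms is at most

$$\sum_s \frac{B^s}{u_s}=\frac4\varepsilon\sum_s2^{-s-1}B^s\le\frac{4K}{\varepsilon}.$$

Bixel $(i,j)$ is open exactly when $R^s_{i,j-1}<\theta\le L^s_{i,j-1}$. So the dose it receives from class $s$ differs from $L^s_{i,j-1}-R^s_{i,j-1}$ by less than $u_s$, and there is no difference if $I_{ij}<2^s$. The total error is at most

$$\sum_{s:\,2^s\le I_{ij}}\varepsilon2^{s-1}\le\varepsilon I_{ij}.$$

By Carathéodory's theorem the smallest possible $K$ is at most $mn+1$, so the output has polynomial size. We obtain the following guarantee.

**Theorem 7.1** *Suppose $\mathcal I$ has a decomposition with $K$ terms and beam-on time at most $\bar B$. Given $\mathcal I$, $\bar B$ and $\varepsilon$, one can find an $\varepsilon$-accurate plan with rational coefficients, at most $4K/\varepsilon$ terms and beam-on time at most $\bar B$. The running time is polynomial in the input length and $1/\varepsilon$.*

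To show that the order $1/\varepsilon$ is necessary, we use a theorem of [Dinur et al., 2005]. For every fixed integer $\mu\ge3$ and every fixed $\rho<\mu-1$, it is NP-hard to approximate a minimum vertex cover of a $\mu$-uniform hypergraph within a factor $\rho$.

Fix $\varepsilon\le1/6$ and let $\mu=\lfloor1/(2\varepsilon)\rfloor$. Take a $\mu$-uniform hypergraph with vertices $1,\dots,w$ and minimum cover size $v^*\ge1$. Let $h$ be the smallest integer above $2(w+1)/\varepsilon$, and put $Q=(\mu-1)h+1$.

The line consists of position $y_0=0$, followed by $wQ$ blocks of $w$ sites with bases $y_1<y_2<\cdots$. For each block $i$ in turn, the program contains:

- $Q$ copies of $[j,1]$ for each $j=y_{i-1}+1,\dots,y_i$;
- for each edge $U$, the subprogram $\mathrm{Shuffle}(1,x_1,x_w)$ followed by $[x_p+1,h]$ for all $p\in U$;
- a final $\mathrm{Shuffle}(1,x_1,x_w)$.

For an exact execution, put a token of weight $h$ on each site of a minimum cover, in every block. Let $Q$ tokens of weight 1 visit the blocks as in Section 4. For each edge, one site is served by a token of weight $h$, and the other $\mu-1$ sites by $Q-1$ tokens of weight 1. The matrix therefore has a decomposition with $wQv^*+Q$ terms.

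Conversely, take an $\varepsilon$-accurate plan with $K$ terms. Some block initially holds $K'\le K/(wQ)$ tokens. We find a vertex cover of size at most $K'$. If $K'\ge w$ we take all vertices.

Otherwise, call a token heavy if its weight exceeds $1+\varepsilon$. Heavy tokens cannot be selected by $[j,1]$, so they never enter or leave a site. While the block is being treated, its other tokens have total weight at most $(1+\varepsilon)(Q+w)$. If no site of an edge $U$ held a heavy token, the operations for $U$ would give

$$\mu h(1-\varepsilon)\le(1+\varepsilon)\big((\mu-1)h+1+w\big).$$

This is equivalent to $h\,(1-(2\mu-1)\varepsilon)\le(1+\varepsilon)(w+1)$. The left side is at least $h\varepsilon>2(w+1)$, a contradiction. So the sites of this block that hold heavy tokens form a cover.

A plan with at most $\rho$ times the number of terms of a smallest decomposition thus yields a cover of size at most $\rho(v^*+1/w)\le\rho(1+1/w)v^*$. Hypergraphs with bounded $w$ can be solved by enumeration, so the theorem of Dinur et al. gives the lower bound.

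**Theorem 7.2** *Fix a rational $0<\varepsilon\le1/6$ and a number $\rho<\lfloor1/(2\varepsilon)\rfloor-1$. Unless P = NP, no polynomial-time algorithm finds, for every $\mathcal I$, an $\varepsilon$-accurate plan with at most $\rho$ times as many terms as a smallest decomposition of $\mathcal I$.*

## 8 Conclusion and Further Research

When interleaf motion is excluded, beam-on time can be minimized in polynomial time, but treatment time is NP-hard to approximate within a fixed power of the input size. This is true for both set-up models of [Boland et al., 2002], with the set-up constant as part of the input. A fixed relative dose tolerance $\varepsilon$ restores a constant guarantee for the number of shape matrices, measured against the best exact plan, and $1/\varepsilon$ is its correct order.

These are worst-case statements. Our matrices are far larger than clinical ones, and no attempt was made to optimize the exponent $c$. It would be interesting to know whether the factor $H$ obtained by minimizing beam-on time can be improved to $H^{c'}$ for some $c'<1$. Our construction also lets $H$ grow, so it does not determine the best guarantee for a fixed number of intensity levels. Finally, Theorem 7.1 does not control leaf travel, and the effect of a dose tolerance on objective (3) remains open.
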